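\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\THR}{\operatorname{THR}_{\mu}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\bf\LARGE The Price of Not Thresholding in High-Dimensional\\[3pt] Vector Autoregressive Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse vector autoregressive (VAR) models are usually fitted one equation at a time, by the Lasso or the Dantzig estimator. This controls the rows of the estimation error. The second-order structure of the fitted model also depends on the columns, for which the known general bounds grow linearly with the dimension unless the estimator is thresholded. This paper determines the column-wise error when each row and each column of the parameter matrix has at most $s$ non-zero entries and the covariance matrix is well conditioned. Without thresholding, both estimators obey a dimension-free bound $\lambda\exp\{O(\log^2s)\}$ in every induced matrix norm, where $\lambda$ is the tuning parameter. This quasi-polynomial factor is attained. More generally, after thresholding at level $s^\alpha\lambda$, $\alpha<1/2$, the logarithm of the worst-case factor in the $\ell_l$ operator norm, $l<\infty$, is of exact order $(1-4\alpha^2)\log^2(s)/l$. In polynomial dimension, consistency therefore requires no thresholding up to sparsity $\exp(c\sqrt{\log n})$, and can fail without it beyond $\exp(C\sqrt{\log n})$ or under approximate sparsity. The penalized likelihood estimator obeys no dimension-free bound. It can be inconsistent for bounded $s$ once the dimension exceeds $n^{1+\gamma}$, even entrywise and after thresholding at any level.
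\end{abstract}

\section{Introduction}
Vector autoregressions are the standard linear description of several interacting time series; see \citet{Lu07}. If the number of series is comparable to the sample size or larger, the model has to be restricted, and sparsity is the usual restriction. \citet{KP20} argued that for time series it should be two-sided: a series is directly driven by few others, and it directly drives few others. They showed that under this assumption a thresholded Lasso or Dantzig estimator is consistent in all induced matrix norms. Consistency of this kind is what is needed to estimate autocovariances and spectral densities, and it is used in bootstrap and structural inference; see \citet{KKP21} and \citet{KPT23}.

Three estimators are in common use: the row-wise Lasso, the row-wise Dantzig estimator and the $\ell_1$-penalized likelihood estimator. The results of \citet{KP20} leave open whether the first two need thresholding at all once the parameter is sparse in both directions. Their simulations show no clear gain from it. They also point out that the theory of the third estimator does not cover the sparsity settings they study. We answer both questions.

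The answer to the first has an unusual form. The equations are fitted separately, and yet the number of equations in which a given series is falsely selected is bounded by a function of the sparsity $s$ and the condition number alone. The best such function grows like $\exp(\text{const}\cdot\log^2s)$. It stays super-polynomial for all thresholds up to $s^{\alpha}$ times the tuning parameter, for any $\alpha<1/2$. The answer to the second question is negative. Weighting the equations by the inverse innovation covariance can make the error grow almost like the square root of the dimension.

The following notation is used. For a matrix $B$ and $l\in[1,\infty]$, $\|B\|_l$ is the norm induced by the vector norm $\ell_l$. Thus $\|B\|_1$ and $\|B\|_\infty$ are the largest absolute column sum and row sum, and $\|B\|_l\le\|B\|_1^{1/l}\|B\|_\infty^{1-1/l}$. We write $\|B\|_{\max}=\max_{i,j}|B_{ij}|$ and $|B|_1=\sum_{i,j}|B_{ij}|$, and $\|B\|_F$ is the Frobenius norm. For a set $T$ of positions, $B_T$ agrees with $B$ on $T$ and vanishes elsewhere. The unit coordinate vectors are $e_j$, and $[k]=\{1,\dots,k\}$. Positive constants $c,C$ may change from line to line.

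Let $\{X_t\}$ be a stable $d$-dimensional VAR$(p)$ process,
\[
X_t=\sum_{k=1}^pA_kX_{t-k}+\eps_t=AW_{t-1}+\eps_t,\qquad W_t=(X_t^\top,\dots,X_{t-p+1}^\top)^\top ,
\]
where $A=(A_1,\dots,A_p)\in\R^{d\times dp}$ and $\{\eps_t\}$ is white noise with covariance matrix $\Sigma$. Put $\Gamma=\operatorname{Var}(W_t)$. Given $X_{1-p},\dots,X_n$, define
\[
\hat\Gamma=\frac1n\sum_{t=1}^nW_{t-1}W_{t-1}^\top,\qquad
\hat\Gamma_1=\frac1n\sum_{t=1}^nX_tW_{t-1}^\top,\qquad
V=\hat\Gamma_1-A\hat\Gamma=\frac1n\sum_{t=1}^n\eps_tW_{t-1}^\top ,
\]
and let $\delta_n=\sqrt{\log(dp)/n}$. For an estimator $\hat A$, the error $\|\hat A-A\|_l$ equals the error of the corresponding companion matrix. For $p=1$ we have $\Gamma=\sum_{j\ge0}A^j\Sigma(A^j)^\top$, which involves both $A$ and $A^\top$. This is why the norm $\|\cdot\|_\infty$, which suffices for forecasting, does not suffice for the second-order structure.

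\section{Regularized Estimators and Their Known Error Bounds}
We first recall the three estimators and what is known about them. For $q\in[0,1)$, let $\cS(q,s)$ be the set of matrices $A$ with
\[
\max_i\sum_j|A_{ij}|^q\le s\qquad\text{and}\qquad\max_j\sum_i|A_{ij}|^q\le s ,
\]
where $0^0=0$. This set contains both sparsity classes of \citet{KP20}. In this section we take $q=0$, Gaussian innovations, a well-conditioned spectral density and $\lambda\asymp\delta_n$.

The row-wise Lasso and the row-wise Dantzig estimator \citep{CT07} are
\begin{align}
\hat A^{(L)}&\in\operatorname*{argmin}_B\ \frac1{2n}\sum_{t=1}^n\|X_t-BW_{t-1}\|_2^2+\lambda|B|_1,\label{eq.L}\\
\hat A^{(D)}&\in\operatorname*{argmin}_B\ \big\{|B|_1:\ \|B\hat\Gamma-\hat\Gamma_1\|_{\max}\le\lambda\big\}.\label{eq.D}
\end{align}
Both problems split into $d$ problems, one for each row. The first is studied by \citet{KC15} and \citet{MMM22}, and the second by \citet{HLL15}, \citet{WW16} and, in a robust form, \citet{WT23}. The typical conclusion is $\|\hat A-A\|_\infty=O_P(s\lambda)$. Summing over the rows gives $\|\hat A-A\|_1=O_P(ds\lambda)$. Similarly, the Lasso selects $O(s)$ variables in each row \citep{BRT09}, but this does not prevent it from selecting the same wrong variable in all rows.

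Three ways around this difficulty are known. Under an irrepresentability condition the Lasso makes no false selections \citep{ZY06,Wa09}. If the target is symmetric, as a precision matrix is, the estimator can be symmetrized \citep{CLL11,SZ13}. A general VAR model offers neither possibility. The third way is thresholding. We call $\THR:\R\to\R$ a thresholding function at level $\mu\ge0$ if
\begin{equation}\label{eq.thr}
\THR(z)=0\ \text{ for }|z|\le\mu,\qquad|\THR(z)-z|\le\mu\ \text{ for all }z,
\end{equation}
and we apply it entrywise. This covers soft, hard and adaptive thresholding, and $\mu=0$ means no thresholding. For soft and adaptive thresholding, Theorem~1 of \citet{KP20} gives $\|\THR(\hat A)-A\|_l\le Cs\mu$ for all $l$, provided that $\mu\ge\|\hat A-A\|_{\max}$. Under eigenvalue conditions alone this calls for $\mu\asymp\sqrt s\lambda$ and yields the rate $s^{3/2}\lambda$. It says nothing about smaller thresholds.

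The penalized likelihood estimator of \citet{BM15}, see also \citet{DZZ16}, is
\begin{equation}\label{eq.ML}
\hat A^{(ML)}\in\operatorname*{argmin}_B\ \frac1{2n}\sum_{t=1}^n(X_t-BW_{t-1})^\top\Sigma^{-1}(X_t-BW_{t-1})+\lambda|B|_1 .
\end{equation}
We grant it the true $\Sigma$. The weighting couples the rows, and the bounds of \citet{BM15} involve the total number of non-zero coefficients. On $\cS(0,s)$ they give
\begin{equation}\label{eq.BM}
\|\hat A^{(ML)}-A\|_2\le\|\hat A^{(ML)}-A\|_F=O_P(\sqrt{ds}\,\delta_n)\qquad\text{if }n\ge Cds\log(dp),
\end{equation}
which is of no use for $d>n$. The closest negative results we are aware of are of a different type. \citet{HLCH16} show that $\ell_1$-penalized estimators of precision matrices fail on nearly singular models, and \citet{Be18} gives lower bounds for the prediction error of a single Lasso regression.

\section{The Column-wise Error of the Estimators}
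We now give matching upper and lower bounds for the row-wise estimators. Multiplying all series by a common constant only rescales $\lambda$. A bound on the condition number of $\Gamma$ can therefore be written as $\|\Gamma-I\|_2\le\eta$ with $\eta\in(0,1)$. For $s\ge2$, $\alpha\in[0,1/2]$ and $\varrho\in(0,1)$, define
\[
\Xi(s,\alpha,\varrho)=\exp\Big\{\frac{(1-4\alpha^2)\log^2s}{4\log(1/\varrho)}\Big\}.
\]

\begin{thm}\label{thm.up}
Let $A\in\cS(q,s)$, $\|\Gamma-I\|_2\le\eta$ with $\eta\in(0,1)$, $\lambda>0$ and $\bar s=\max\{2,s\lambda^{-q}\}$. Let $\hat A$ be any solution of \eqref{eq.L} or of \eqref{eq.D}. Put $\varrho=\eta$ in the first case and $\varrho=4\eta/\sqrt{16\eta^2+(1-\eta)^2}$ in the second. There are constants $c,C$, depending only on $\eta$, such that the following holds on the event
\begin{equation}\label{eq.event}
\|V\|_{\max}\le\lambda/8,\qquad\|\hat\Gamma-\Gamma\|_{\max}\le c/\bar s .
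\end{equation}
Let $0\le\mu\le\sqrt{\bar s}\lambda$, and define $\alpha$ by $\bar s^\alpha=\max\{1,\mu/\lambda\}$. Then every column of $\THR(\hat A)$ has at most $\bar s^C\,\Xi(\bar s,\alpha,\varrho)$ non-zero entries, and
\[
\|\THR(\hat A)-A\|_l\le\bar s^C\,\Xi(\bar s,\alpha,\varrho)^{1/l}\,\lambda\qquad\text{for all }l\in[1,\infty].
\]
\end{thm}

The bound involves neither $d$ nor $p$. It needs no irrepresentability condition and no bound on $\|\Gamma^{-1}\|_1$. It is deterministic, so it can be combined with any inequality for the two maxima in \eqref{eq.event}, for instance those of \citet{WW16} for heavy-tailed innovations. For Gaussian processes with bounded spectral density both maxima are $O_P(\delta_n)$. Taking $\mu=0$, $q=0$ and $s$ bounded, we find that the plain Lasso and the plain Dantzig estimator converge at the rate $\delta_n$ in every induced norm. They can then be inserted in the autocovariance bounds of \citet[Theorem~5]{KP20}.

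One might expect the factor $\Xi$ to be an artifact of the proof. The next theorem shows that it is not, even for processes that are almost white noise.

\begin{thm}\label{thm.low}
Let $\eta\in(0,1/4]$ and $\alpha\in[0,1/2)$. There is a constant $C$, depending only on $\eta$ and $\alpha$, such that for all $s\ge C$, $d\ge3s$ and $0<\beta\le\eta/s$ there is a Gaussian VAR$(1)$ process with the following properties.
\begin{enumerate}
\item[(i)] $A$ has at most $s$ non-zero entries in each row and at most one in each column, all equal to $\beta$. The norms $\|\Gamma-I\|_2$, $\|\Sigma-I\|_2$ and $\|A\|_l$, $l\in[1,\infty]$, are at most $\eta$.
\item[(ii)] With probability at least $1-1/d$, the following holds for both $\hat A=\hat A^{(L)}$ and $\hat A=\hat A^{(D)}$, all $\lambda\in[C\delta_n,\beta/2]$ and all $\mu\in[0,s^\alpha\lambda]$. In a column in which $A$ vanishes, $\THR(\hat A)$ has at least
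\[
M=\min\big\{s^{-C}\,\Xi(s,\alpha,\eta/32),\ \lfloor d/(3s)\rfloor\big\}
\]
entries of modulus at least $\lambda$. In particular, $\|\THR(\hat A)-A\|_l\ge M^{1/l}\lambda$ for all $l$.
\end{enumerate}
\end{thm}

The matrix $A$ in (i) belongs to $\cS(q,s\beta^q)$ for every $q$. For $\beta=2\lambda$ its effective sparsity $\bar s$ lies between $s$ and $2s$, so the two theorems match for every $q$. For fixed $\eta$, $\alpha<1/2$ and $l<\infty$, and for large enough $d$, the logarithm of the worst-case ratio $\|\THR(\hat A)-A\|_l/\lambda$ is of exact order
\[
(1-4\alpha^2)\log^2(\bar s)/l\qquad\text{as }\bar s\to\infty .
\]
Since $\eta\le\varrho\le5\eta$, the ratio of the leading constants in the two bounds tends to one as $\eta\to0$. In particular, the exponent $1/2$ in the threshold $\sqrt s\lambda$ of \citet{KP20} is the smallest one that gives an error polynomial in $s$.

The mechanism behind Theorem~\ref{thm.low} is as follows. The shrinkage of the true coefficients makes other, correlated variables enter the equation. These are shrunk in turn and bring in a further generation. Each generation is smaller than the previous one by a constant factor, so there are about $\log s$ of them. The shrinkage depends only on the signs of the coefficients, and orthogonal vectors can have strongly correlated signs. Hence a generation of size $r$ can merge the errors of about $r$ groups of equations that were unrelated before. The product of the generation sizes is the factor $\Xi$. The proof of Theorem~\ref{thm.up} shows that every solution can be split into generations of this kind.

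The two theorems locate the sparsity level at which the plain estimators break down.

\begin{cor}\label{cor.phase}
Fix $\eta\in(0,1)$ and $\theta>1$. Let $d=\lceil n^\theta\rceil$ and $\lambda=C_1\delta_n$ with a sufficiently large constant $C_1$. Consider the Gaussian VAR$(1)$ processes with $A\in\cS(q,s)$, $\|A\|_2\le1/2$ and $\|\Gamma-I\|_2\le\eta$, and let $\hat A$ be $\hat A^{(L)}$ or $\hat A^{(D)}$. There are $c,C>0$ such that the following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $q=0$ and $s\le\exp(c\sqrt{\log n})$, then $\sup_l\|\hat A-A\|_l\to0$ in probability, uniformly over these processes.
\item[(ii)] If $q=0$ and $s\ge\exp(C\sqrt{\log n})$, or if $q>0$ is fixed and $s\ge1$, then $\|\hat A-A\|_2\to\infty$ in probability along some sequence of these processes.
\end{enumerate}
\end{cor}

In the examples for (ii), a series that influences no other series is found to influence $d^{1-o(1)}$ of them. The plug-in covariance matrix $\sum_j\hat A^j\Sigma(\hat A^j)^\top$ dominates $\hat A\Sigma\hat A^\top$, whose largest eigenvalue diverges. The fitted model thus shows a common factor that the process does not have.

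\subsection{The effects of weighting and of the tuning parameter}
The proof of Theorem~\ref{thm.up} uses that the error in a row is controlled by the sparsity of that row. The weighting in \eqref{eq.ML} allows a row to collect error from other rows, and the generations then no longer die out.

\begin{thm}\label{thm.ML}
Let $\eta\in(0,1/4]$, $\gamma\in(0,1/2)$ and $\psi=\min\{1,d^{1/2-\gamma}\delta_n\}$. There are constants $s,c,C$, depending only on $\eta$ and $\gamma$, such that for $d\ge C$ and $n\ge C\log d$ there are two Gaussian VAR$(1)$ processes with
\[
A\in\cS(0,s),\qquad\sup_l\|A\|_l\le\eta,\qquad\|\Sigma-I\|_2\le2\eta,\qquad\|\Gamma-I\|_2\le2\eta ,
\]
for which the following holds with probability at least $1-1/d$, simultaneously for all $\lambda\ge C\delta_n$.
\begin{enumerate}
\item[(a)] For the first process, $\Sigma$ and $\Sigma^{-1}$ belong to $\cS(0,s)$, and $\|\hat A^{(ML)}-A\|_l\ge c\psi$ for all $l\in[1,\infty]$.
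\item[(b)] For the second process, $\|\THR(\hat A^{(ML)})-A\|_{\max}\ge c\psi$ for all $\mu\ge0$.
\end{enumerate}
\end{thm}

Thus \eqref{eq.BM} is sharp up to a factor $d^\gamma$, even as a bound for a single entry. On the same two processes the unweighted estimators have error $O_P(\delta_n)$ in all induced norms, by Theorem~\ref{thm.up}.

Theorems~\ref{thm.low} and~\ref{thm.ML} concern tuning parameters above the noise level. Our last result shows that no other choice of the common tuning parameter, data-driven or not, restores consistency.

\begin{thm}\label{thm.all}
Fix $\theta>1$ and let $d=\lceil n^\theta\rceil$. For each of the estimators \eqref{eq.L}, \eqref{eq.D} and \eqref{eq.ML} there are $c>0$ and a sequence of Gaussian VAR$(1)$ processes, with $\sup_l\|A\|_l\le1/4$, eigenvalues of $\Sigma$ in $[c,2]$ and $A\in\cS(0,s)$, such that
\[
P\Big(\inf_{\lambda\ge0}\|\hat A-A\|_2\ge c\Big)\to1 .
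\]
Here $s=\exp\{O(\sqrt{\log n})\}$ for \eqref{eq.L} and \eqref{eq.D}, and $s=O(1)$ for \eqref{eq.ML}.
\end{thm}

\section{Conclusions}
Two-sided sparsity and a well-conditioned covariance matrix are enough for dimension-free error bounds for the row-wise estimators. This agrees with the small effect of thresholding in the simulations of \citet{KP20}, where $s\le10$. For larger or approximate sparsity their thresholding step is needed in the worst case, and its level cannot be lowered by a power of $s$. For the penalized likelihood estimator, two-sided sparsity cannot replace a restriction on the total number of coefficients.

The lower bounds are worst-case statements with large constants. We have not determined the exact coefficient of $\log^2s$ for fixed $\eta$, and we have not studied estimators with a second, adaptive step.

\section{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm.up}]
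Constants depend only on $\eta$. Let $\Delta=\hat A-A$ and $S=\{(i,j):|A_{ij}|>\lambda\}$. Each row and each column contains at most $\bar s$ positions of $S$. The rows and columns of $A_{S^c}$ have $\ell_1$-norm at most $\bar s\lambda$ and $\ell_2$-norm at most $\sqrt{\bar s}\lambda$.

\emph{Step 1: the rows.} This step is standard; compare \citet{BRT09}. Let $a,\hat a,z,v$ be corresponding rows of $A,\hat A,\Delta,V$, written as column vectors. Both estimators satisfy $\|\hat\Gamma z-v\|_\infty\le\lambda$ and
\begin{equation}\label{eq.basic}
\|\hat a\|_1\le\|a\|_1+\|z\|_1/8 .
\end{equation}
For the Lasso, \eqref{eq.basic} follows by comparing the criterion at $\hat a$ and at $a$. For the Dantzig estimator it holds because $a$ is feasible. By the triangle inequality, \eqref{eq.basic} gives $\frac78\|z\|_1\le2\|z_S\|_1+2\|a_{S^c}\|_1$. With $y=\|z\|_2/(\sqrt{\bar s}\lambda)$ we obtain $\|z\|_1\le3(y+1)\bar s\lambda$. Moreover,
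\[
(1-\eta)\|z\|_2^2\le z^\top\Gamma z\le\tfrac98\lambda\|z\|_1+(c/\bar s)\|z\|_1^2 ,
\]
so that $(1-\eta)y^2\le4(y+1)+9c(y+1)^2$. For $c\le(1-\eta)/36$ this bounds $y$, and hence
\begin{equation}\label{eq.rows}
\|z\|_1\le C\bar s\lambda,\qquad\|z\|_2\le C\sqrt{\bar s}\lambda .
\end{equation}

\emph{Step 2: optimality conditions.} Decrease $c$ so that $\|\Delta(\hat\Gamma-\Gamma)\|_{\max}\le\lambda/8$. Then $\Delta\Gamma$ differs from $\hat A\hat\Gamma-\hat\Gamma_1=\Delta\hat\Gamma-V$ by at most $\lambda/4$ in each entry. For the Lasso we conclude that
\begin{equation}\label{eq.kktL}
-\sign(\hat A_{ij})(\Delta\Gamma)_{ij}\ge3\lambda/4\qquad\text{if }\hat A_{ij}\ne0 ,
\end{equation}
and we put $U=0$.

For the Dantzig estimator, linear programming duality provides a matrix $U$ with the following properties: $\|U\hat\Gamma\|_{\max}\le\lambda$; $(U\hat\Gamma)_{ij}=\lambda\sign(\hat A_{ij})$ if $\hat A_{ij}\ne0$; and $(\Delta\hat\Gamma-V)_{ij}=-\lambda\sign(U_{ij})$ if $U_{ij}\ne0$. A row $u$ of $U$ satisfies $u^\top(\hat\Gamma z-v)=-\lambda\|u\|_1$. Hence $\frac78\lambda\|u\|_1\le|u^\top\hat\Gamma z|\le\lambda\|z\|_1$. After decreasing $c$ again we have $\|U(\hat\Gamma-\Gamma)\|_{\max}\le\lambda/4$, and therefore
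\begin{equation}\label{eq.kktD}
\begin{gathered}
\|\Delta\Gamma\|_{\max}\le5\lambda/4,\qquad\|U\Gamma\|_{\max}\le5\lambda/4,\\
\sign(\hat A_{ij})(U\Gamma)_{ij}\ge3\lambda/4\ \text{ if }\hat A_{ij}\ne0,\qquad
-\sign(U_{ij})(\Delta\Gamma)_{ij}\ge3\lambda/4\ \text{ if }U_{ij}\ne0 .
\end{gathered}
\end{equation}
Since $(1-\eta)\|u\|_2^2\le u^\top\Gamma u\le\frac54\lambda\|u\|_1$, the rows of $U$ also obey \eqref{eq.rows}.

\emph{Step 3: generations.} Put $T_0=S$. Given $T_k$, write $\Delta=L_k+H_k$ and $U=L_k'+H_k'$, where
\[
L_k=\hat A_{T_k}-A,\qquad H_k=\hat A_{T_k^c},\qquad L_k'=U_{T_k},\qquad H_k'=U_{T_k^c},
\]
and let
\[
T_{k+1}=T_k\cup\big\{(i,j):|(L_k\Gamma)_{ij}|>\lambda/4\ \text{ or }\ |(L_k'\Gamma)_{ij}|>\lambda/4\big\}.
\]
Outside $T_{k+1}$, the inequalities \eqref{eq.kktL} and \eqref{eq.kktD} remain true with $(H_k,H_k')$ in place of $(\Delta,U)$ in the products with $\Gamma$, if $3\lambda/4$ is replaced by $\lambda/2$ and $5\lambda/4$ by $3\lambda/2$. We call these the reduced inequalities.

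We claim that the $\ell_2$-norm of each row of the $d\times2dp$ matrix $(H_k,H_k')$ decreases at least by the factor $\varrho$ from $k$ to $k+1$. This is a nonlinear analogue of the geometric decay of inverses of band matrices \citep{DMS84}. Fix a row, and let $g,g',h,h'$ be this row of $H_k,H_k',H_{k+1},H_{k+1}'$.

For the Lasso, the reduced inequalities give $h^\top\Gamma g\le0$. Since $h$ is a restriction of $g$,
\[
\|h\|_2^2=h^\top g\le h^\top(I-\Gamma)g\le\eta\|h\|_2\|g\|_2 .
\]
For the Dantzig estimator they give
\[
h^\top\Gamma g+h'^\top\Gamma g'\le\tfrac32\lambda(\|h\|_1+\|h'\|_1)\le3(h^\top\Gamma g'-h'^\top\Gamma g).
\]
Substitute $g=h+\nu$ and $g'=h'+\nu'$. The terms $h^\top\Gamma h'$ on the right cancel. The supports of $\nu,\nu'$ are disjoint from those of $h,h'$, so $\Gamma$ may be replaced by $\Gamma-I$ in all terms containing $\nu$ or $\nu'$. Hence
\[
(1-\eta)\|(h,h')\|_2^2\le4\eta\,\|(h,h')\|_2\,\|(\nu,\nu')\|_2 .
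\]
As $\|(g,g')\|_2^2=\|(h,h')\|_2^2+\|(\nu,\nu')\|_2^2$, the claim follows. By \eqref{eq.rows}, there is $R=C\sqrt{\bar s}\ge\sqrt{\bar s}$ such that
\begin{equation}\label{eq.decay}
\text{every row of }(H_k,H_k')\text{ has $\ell_2$-norm at most }R\varrho^k\lambda .
\end{equation}

\emph{Step 4: the columns.} If a matrix has at most $m$ non-zero entries in each column and rows of $\ell_2$-norm at most $w$, then its spectral norm is at most $\sqrt m\,w$. This follows from the Cauchy--Schwarz inequality in each row.

Let $K_k=\|(L_k,L_k')\|_2/\lambda$. Since $L_0=\Delta_S-A_{S^c}$, we have $K_0\le C\bar s$. The columns of $L_k\Gamma$ and $L_k'\Gamma$ have $\ell_2$-norm at most $2K_k\lambda$. Thus $T_{k+1}\setminus T_k$ has at most $128K_k^2$ positions in each column. The increment $(L_{k+1}-L_k,L_{k+1}'-L_k')$ is the restriction of $(H_k,H_k')$ to these positions. By \eqref{eq.decay},
\begin{equation}\label{eq.rec}
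K_{k+1}\le K_k\,(1+12R\varrho^k).
\end{equation}

Let $k^*$ be the smallest $k$ with $8R\varrho^k\le\bar s^\alpha$, so that $k^*\le C\log\bar s$. If $\mu>\lambda$, all entries of $H_{k^*+1}$ are at most $\mu$ in modulus. If $\mu\le\lambda$, all entries of $H_{k^*}\Gamma$ and $H_{k^*}'\Gamma$ are at most $\lambda/4$ in modulus, and the reduced inequalities force $H_{k^*+1}=0$. In both cases $\THR(\hat A)$ is supported on $T_{k^*+1}$.

Put $x_1=\log(20R)=\frac12\log\bar s+O(1)$, $x_0=\alpha\log\bar s$ and $\ell=\log(1/\varrho)$. For $k<k^*$ we have $1+12R\varrho^k\le20R\varrho^k$ and $x_1-k\ell\ge x_0$. Comparing the sum with an integral,
\[
\sum_{k<k^*}\log(1+12R\varrho^k)\le\sum_{k<k^*}(x_1-k\ell)\le x_1+\frac{x_1^2-x_0^2}{2\ell}\le\tfrac12\log\Xi(\bar s,\alpha,\varrho)+C\log\bar s .
\]
By \eqref{eq.rec}, each column of $T_{k^*+1}$ has at most $\bar s+128\sum_{k\le k^*}K_k^2\le\bar s^C\Xi(\bar s,\alpha,\varrho)$ positions. This is the first assertion.

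Every entry of $\THR(\hat A)-A$ is at most $\mu+\|\Delta\|_{\max}\le C\sqrt{\bar s}\lambda$ in modulus. Outside $T_{k^*+1}$ this matrix equals $-A_{S^c}$. Hence its norm $\|\cdot\|_1$ is at most $\bar s^C\Xi(\bar s,\alpha,\varrho)\lambda$. By \eqref{eq.thr}, $|\THR(x)|\le2|x|$ for all $x$. Its absolute row sums are therefore at most $\|z_S\|_1+\bar s\mu+2\|\hat a_{S^c}\|_1+\|a_{S^c}\|_1\le C\bar s^{3/2}\lambda$. Interpolation completes the proof.
\end{proof}

For the lower bounds we exhibit the solution and verify the optimality conditions, as in the primal-dual witness method of \citet{Wa09}. Here the candidate support is much larger than the true one. Three lemmas are needed. The first is standard; compare \citet[Proposition~2.4]{BM15}.

\begin{lem}\label{lem.conc}
There is an absolute constant $C_0\ge1$ with the following property. Consider a Gaussian VAR$(1)$ process with $d\ge2$, $\|A\|_2\le1/2$ and $\|\Sigma\|_2\le2$, and suppose that $t_n=C_0\delta_n\le1$. For any given $4d^2$ pairs $(x,y)$ of unit vectors, with probability at least $1-1/d$, all of them satisfy
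\[
|x^\top(\hat\Gamma-\Gamma)y|\le t_n,\qquad|x^\top Vy|\le(x^\top\Sigma x)^{1/2}t_n .
\]
\end{lem}
\begin{proof}
The series $x^\top X_t$, $y^\top X_t$ and $x^\top\eps_t/(x^\top\Sigma x)^{1/2}$ have spectral densities bounded by an absolute constant. After this normalization, each quantity has the form $(\xi^\top\xi'-E\xi^\top\xi')/n$, where $\xi,\xi'\in\R^n$ are jointly Gaussian with covariance matrices of bounded spectral norm. By polarization and Bernstein's inequality for weighted sums of $\chi^2$ variables, its modulus exceeds $t\le1$ with probability at most $4e^{-cnt^2}$. A union bound concludes the proof.
\end{proof}

The second lemma provides orthogonal vectors with mean zero whose signs have mean $1/2$.

\begin{lem}\label{lem.F}
Let $r=4^{t+1}$ with an integer $t\ge0$. There are matrices $O,O'\in\{\pm r^{-1/2}\}^{r\times3r/4}$, each with orthonormal columns that sum to zero, such that $F=2\sqrt r\,OO'^\top$ has entries in $\{1,-3\}$. In particular, the rows and columns of $F$ sum to zero and $\sign(F_{ij})=(F_{ij}+1)/2$. The first $r/4$ columns of $F$ are orthogonal and have $\ell_2$-norm $\sqrt{3r}$.
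\end{lem}
\begin{proof}
Let $\chi_0,\dots,\chi_3$ be the column vectors $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$. Let $\mathsf H_1,\mathsf H_2,\mathsf H_3$ be the $t$-th Kronecker powers of
\[
(\chi_0,\chi_1,\chi_2,\chi_3),\qquad(\chi_0,\chi_2,\chi_3,\chi_1),\qquad(\chi_0,\chi_3,\chi_1,\chi_2).
\]
These are Hadamard matrices whose entrywise product is identically one. The $t$-th Kronecker power $\mathsf G$ of $\chi_0\chi_0^\top/2-I_4$ is symmetric and orthogonal with entries $\pm2^{-t}$. The matrix $\chi_0\chi_0^\top/2-I_4$ maps each $\chi_j$ to $\pm\chi_j$, so $\mathsf H_j^\top\mathsf G$ has entries $\pm1$. Define, by blocks of columns,
\[
O=\tfrac12(\chi_j\otimes\mathsf G)_{j=1,2,3},\qquad O'=-2^{-t-1}(\chi_j\otimes\mathsf H_j^\top\mathsf G)_{j=1,2,3}.
\]
These matrices have the stated entries, orthonormality and column sums, and $F=-\sum_{j=1}^3\chi_j\chi_j^\top\otimes\mathsf H_j$. Each entry of $-F$ is a sum of three signs with product one, so it equals $3$ or $-1$. The first $r/4$ columns of $F$ are $-\sum_j\chi_j\otimes\mathsf H_je_i$, $i\in[r/4]$, which gives the last assertion.
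\end{proof}

\begin{lem}\label{lem.pert}
Let $\Pi$ be a projection of a finite-dimensional space with norm $|\cdot|$ onto a subspace $\cT$, and let $\cH,\hat\cH$ be linear maps from $\cT$ to the whole space. Suppose that $\Pi\cH$ is invertible on $\cT$, and that $\cH$ and $(\Pi\cH)^{-1}\Pi$ have norm at most $L$, where $L\ge1$. Let $\epsilon\le1/(2L)$, $\lambda>0$ and $D\in\cT$. Suppose that $\hat\cH-\cH$ has norm at most $\epsilon$, that $|(\hat\cH-\cH)D|\le\epsilon$ and that $|N|\le\epsilon\lambda$. Then $\Pi\hat\cH$ is invertible on $\cT$, and the solution $\Delta\in\cT$ of $\Pi(\hat\cH\Delta-N)=\lambda\Pi\cH D$ satisfies
\[
|\Delta-\lambda D|\le4L\epsilon\lambda,\qquad|\hat\cH\Delta-N-\lambda\cH D|\le8L^2\epsilon\lambda .
\]
\end{lem}
\begin{proof}
For $E=\Delta-\lambda D$ the equation reads $E=(\Pi\cH)^{-1}\Pi\{N-(\hat\cH-\cH)(\lambda D+E)\}$. The right side is a contraction in $E$ with factor at most $1/2$. This gives invertibility and $|E|\le4L\epsilon\lambda$. The second quantity is $|\cH E+(\hat\cH-\cH)(\lambda D+E)-N|\le(4L^2+4)\epsilon\lambda$.
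\end{proof}

We also use the following standard fact. All minimizers of a convex quadratic function plus $\lambda|\cdot|_1$ give the same gradient of the quadratic function. Hence the minimizer is unique if this gradient is smaller than $\lambda$ in modulus outside a set $T$ and the Hessian restricted to $T$ is invertible.

\begin{proof}[Proof of Theorem~\ref{thm.low}]
\emph{Step 1: the process.} Let $\kappa$ be the smallest power of $2$ with $\kappa\ge16/\eta$. Let $r^*$ be the smallest power of $4$ with $\sqrt{r^*}\ge\kappa s^\alpha$, and let $K$ be the largest integer with $r^*\kappa^{2K}\le s$. For large $s$ we have $K\ge1$. Put $r_k=r^*\kappa^{2(K-k)}$ for $0\le k\le K$.

Consider the rooted tree with leaves at level $0$ and root at level $K$, in which a node at level $k\ge1$ has $r_k/4$ children. The logarithm of its number of leaves is
\[
\sum_{k=1}^K\log(r_k/4)=\frac{\log^2r_0-\log^2r_K}{4\log\kappa}+O(\log s)=\frac{(1-4\alpha^2)\log^2s}{4\log\kappa}+O(\log s).
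\]
If there are more than $\lfloor d/(3s)\rfloor$ leaves, keep only that many, together with their ancestors. Since $\kappa\le32/\eta$, at least $M$ leaves remain.

Give each node at level $k$ its own set of $r_k$ coordinates, called its cell, and add one further coordinate $*$. For a node $\nu$, let $u_\nu$ be the indicator of its cell, normalized to unit length. If $\nu$ is the $i$-th child of a node at level $k+1$, let $v_\nu$ equal $Fe_i/\sqrt{3r_{k+1}}$ on the cell of the parent and zero elsewhere. Here $F$ is the matrix of Lemma~\ref{lem.F} of size $r_{k+1}$. For the root, let $v_\nu=e_*$. All vectors $u_\nu,v_\nu$ together are orthonormal. Put
\[
\Lambda=I-\eta\sum_\nu(u_\nu v_\nu^\top+v_\nu u_\nu^\top),
\]
and let $\xi_t$ be i.i.d.\ $N(0,\Lambda)$. For each leaf $\nu$ define a response
\[
Y_{t,\nu}=\beta\sqrt{r_0}\,u_\nu^\top\xi_{t-1}+\omega\,\eps'_{t,\nu},
\]
with independent standard normal $\eps'_{t,\nu}$ and $\omega=1$. This uses at most $3s$ series per leaf. The process $X_t$ consists of $\xi_t$, the responses, and independent standard white noise in the remaining coordinates.

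The matrix $\Gamma$ is block diagonal with blocks $\Lambda$, $(\omega^2+\beta^2r_0)I$ and $I$, so (i) holds. For later use we allow any $\omega\in(0,1]$ in the rest of the proof. We then require only that $C\omega\delta_n\le\lambda\le\beta/2$ and $s\delta_n\le1/C$. For $\omega=1$ the last condition follows from the others.

\emph{Step 2: the population solution.} Fix a leaf. Let $u_k,v_k$, $0\le k\le K$, be the vectors of the nodes on its path to the root. Let $T$ consist of the cells of these nodes and of $*$, so that $|T|\le2s$. For $\sigma=(\sigma_0,\dots,\sigma_{K+1})\in\{\pm1\}^{K+2}$ let
\[
z(\sigma)=\sigma_0\sign(u_0)+\sum_{k=0}^K\sigma_{k+1}\sign(v_k),
\]
a vector of signs with support $T$. By Lemma~\ref{lem.F},
\[
z(\sigma)=\sum_{k=0}^K\big(\sigma_k\zeta_k\sqrt{r_k}\,u_k+\sigma_{k+1}w_kv_k\big).
\]
Here $\zeta_0=1$ and $\zeta_k=1/2$ for $k\ge1$, while $w_k=\sqrt{3r_{k+1}}/2$ for $k<K$ and $w_K=1$. Note that $w_k\le\sqrt{r_k}/\kappa\le\eta\sqrt{r_k}/16$. The plane spanned by $u_k,v_k$ is invariant under $\Gamma$, so
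\[
\Gamma^{-1}z(\sigma)=\frac1{1-\eta^2}\sum_{k=0}^K\Big\{(\sigma_k\zeta_k\sqrt{r_k}+\eta\sigma_{k+1}w_k)u_k+(\eta\sigma_k\zeta_k\sqrt{r_k}+\sigma_{k+1}w_k)v_k\Big\}.
\]
The terms in $u_k$ have entries of modulus at most $1.1$. For $k=0$ these entries have sign $\sigma_0$ and modulus at least $1$. The coefficient of $v_k$ has sign $\sigma_k$ and modulus at least $\frac7{16}\eta\sqrt{r_k}$. For $k<K$, the term in $v_k$ therefore has entries of modulus at least $\frac7{16}\eta\kappa/\sqrt3>4$ throughout the cell at level $k+1$. Consequently,
\begin{equation}\label{eq.shift}
\sign\big(\Gamma^{-1}z(\sigma)\big)=z(\sigma_0,\sigma_0,\sigma_1,\dots,\sigma_K).
\end{equation}
All entries of $\Gamma^{-1}z(\sigma)$ on $T$ have modulus at least $1$, and the entry at $*$ has modulus at least $\frac7{16}\eta\sqrt{r_K}$.

\emph{Step 3: the sample solution.} Use the norm $|y|=\max\{\max_{j\ne*}|y_j|,\ |y_*|/\sqrt{r_K}\}$ on $\R^d$. Let $\Pi$ be the restriction to $T$, and let $\cH y=\Gamma y$ and $\hat\cH y=\hat\Gamma y$.

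For a node $\nu$ at level $k$ and $x\in\{u_\nu,v_\nu\}$ we have $|x|\le2\kappa/\sqrt{r_k}$ and $|x^\top y|\le\sqrt{r_k}\,|y|$. Hence the four rank-one maps formed from $u_\nu,v_\nu$ have norm at most $2\kappa$. If $y$ is supported on $T$, then $u_\nu^\top y=0$ for nodes off the path, so at most two such maps contribute to any coordinate of $\Gamma y$. Furthermore,
\[
(\Pi\cH)^{-1}=I+\frac1{1-\eta^2}\sum_{k=0}^K\big\{\eta(u_kv_k^\top+v_ku_k^\top)+\eta^2(u_ku_k^\top+v_kv_k^\top)\big\},
\]
where at most four maps contribute to any coordinate. We may thus take $L=3\kappa$ in Lemma~\ref{lem.pert}.

Work on the event of Lemma~\ref{lem.conc} for all pairs of coordinate vectors. It depends neither on the leaf nor on $\lambda$. On this event $\hat\cH-\cH$ has norm at most $3st_n$, and the row $v$ of $V$ that belongs to the response of the leaf satisfies $|v|\le\omega t_n$. Also $|\Gamma^{-1}z(\sigma)|\le L$. For large $C$, Lemma~\ref{lem.pert} therefore applies with $\epsilon=\eta/(64L^2)$.

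Let $\sigma,\tau$ be sign sequences with $\sigma_0=\tau_0=1$. Apply the lemma with $(D,N)=(-\Gamma^{-1}z(\sigma),v)$ and with $(D,N)=(\Gamma^{-1}z(\tau),0)$. We obtain vectors $\Delta$ and $\hat u$, supported on $T$, such that
\[
\hat\Gamma\Delta-v=-\lambda z(\sigma)\quad\text{and}\quad\hat\Gamma\hat u=\lambda z(\tau)\qquad\text{on }T,
\]
and both left sides are at most $\lambda/2$ in modulus outside $T$. Each of the two vectors is within $\eta\lambda/16$ of the corresponding $\lambda D$ in the norm $|\cdot|$. Let $a$ be the true row, which equals $\beta\ge2\lambda$ on the cell of the leaf, and put $\hat a=a+\Delta$. By \eqref{eq.shift} and the bounds of Step~2,
\begin{gather*}
\sign(\hat a)=z(1,-\sigma_0,\dots,-\sigma_K),\qquad\sign(\hat u)=z(1,\tau_0,\dots,\tau_K),\\
|\hat a_*|\ge\tfrac38\eta\sqrt{r_K}\,\lambda\ge6s^\alpha\lambda .
\end{gather*}

For the Lasso, choose $\sigma_k=(-1)^k$. Then $\sign(\hat a)=z(\sigma)$. So $\hat a$ satisfies the optimality conditions and is the unique solution for this row.

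For the Dantzig estimator, define $\tau_{k+1}=-\sigma_k$ and $\sigma_{k+1}=\tau_k$ recursively. Then $\sign(\hat a)=z(\tau)$, $\sign(\hat u)=z(\sigma)$, and $\hat a$ is feasible. Let $\hat g=\hat\Gamma a+v$ be the row of $\hat\Gamma_1$. Every feasible $x$ satisfies
\[
\lambda\|x\|_1\ge\hat u^\top\hat\Gamma x\ge\hat u^\top\hat g-\lambda\|\hat u\|_1=\hat u^\top\hat\Gamma\hat a=\lambda\|\hat a\|_1 .
\]
Equality forces $x=0$ outside $T$ and $\hat\Gamma x-\hat g=-\lambda z(\sigma)$ on $T$, that is, $x=\hat a$.

For both estimators and every leaf, the thresholded entry in column $*$ thus has modulus at least $6s^\alpha\lambda-\mu\ge\lambda$. This column of $A$ is zero, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.phase}]
Since $\Sigma\preceq\Gamma$, Lemma~\ref{lem.conc} applies. In case (i), \eqref{eq.event} holds with probability at least $1-1/d$ for large $n$. Theorem~\ref{thm.up} with $\mu=0$ bounds the error by $n^{-1/2+c^2/(4\log(1/\varrho))+o(1)}$, which tends to zero for small $c$.

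In case (ii), apply Theorem~\ref{thm.low} with $\min\{\eta,1/4\}$ in place of $\eta$, with $\alpha=0$, $\beta=2\lambda$, and sparsity $s'=\exp(C\sqrt{\log n})$. For large $n$ the process belongs to the class, because $s'\beta^q\to0$ if $q>0$. For large $C$ we have $M=n^{\theta-o(1)}$, so $\sqrt M\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.ML}]
\emph{Step 1: the processes.} Let $\kappa$ be a power of $2$ with $\kappa\eta^2\ge12$. Let $r$ be a power of $4$, and put $h=3r/4$ and $b=\sqrt r/\kappa$. Choose $r$ so large that $b\ge\max\{2,h^{1/2-\gamma}\}$. Let $O,O',F$ be as in Lemma~\ref{lem.F}, and put $m_k=rb^k$. Let $K$ be the largest integer with $rh^K\le d/5$ and $m_Kt_n\le c_1$, where the small constant $c_1$ is fixed in Step~3. Write $m=m_K$. For large $C$ we have $K\ge1$, and the maximality of $K$ gives
\begin{equation}\label{eq.m}
mt_n\ge c\psi .
\end{equation}

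Level $k\in\{0,\dots,K\}$ consists of cells $(x,y)$ with $x\in[b]^k$ and $y\in[h]^{K-k}$. Each cell has $r$ coordinates. The cells of level $k$ with the same $y$ form a group, which has $m_k$ coordinates. The parent of the group $(i,y)$, $i\in[h]$, is the group $y$ of the next level. The only group of level $K$ is called the root.

For a cell $\nu=(x,(i,y))$ of a level $k<K$, let $u_\nu$ be its normalized indicator. Let $v_\nu$ equal $b^{-1/2}Oe_i$ on each of the $b$ cells $((x,j),y)$, $j\in[b]$, and zero elsewhere. Define $v_\nu'$ in the same way with $O'$. For the second process only, add a coordinate $*$ and one further triple $(u_\nu,v_\nu,v_\nu')=(\bar u,e_*,e_*)$, where $\bar u$ is the normalized indicator of the root. The system $\{u_\nu,v_\nu\}$ is orthonormal, and so is $\{u_\nu,v_\nu'\}$. Put
\[
P=I+\eta\sum_\nu(u_\nu v_\nu^\top+v_\nu u_\nu^\top),\qquad Q=I+\eta\sum_\nu(u_\nu v_\nu'^\top+v_\nu'u_\nu^\top).
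\]
Let $\mathsf J_k$ be the matrix with ones at all pairs of coordinates in a common group of level $k$, and zeros elsewhere. Let $\mathsf F_k$ have the block $F$ at all pairs of cells in a common group of level $k$, and zeros elsewhere. With $\beta=\eta/r$, define
\[
\xi_t\sim N(0,Q^{-1}),\qquad Y_t=\beta\mathsf J_0\xi_{t-1}+\eps_t',\qquad\eps_t'\sim N(0,P),
\]
where all $\xi_t$ and $\eps_t'$ are independent. Add an independent pair of scalar series $\tilde\xi_t$ and $\tilde Y_t=\tilde\beta\tilde\xi_{t-1}+\tilde\eps_t$, with i.i.d.\ standard normal $\tilde\xi_t,\tilde\eps_t$ and
\[
\tilde\beta=\tfrac14\min\{\beta,\ \eta^2mt_n/8\}\ge c\psi .
\]
This uses at most $5rh^K\le d$ series. The remaining ones are independent standard white noise. The norm bounds in the theorem follow by inspection. For the first process, a row of $P^{\pm1}$ or $Q^{\pm1}$ meets at most $2(h+b)$ cells, so we can take $s=2r^2$.

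Since $\Sigma$ is block diagonal, the rows of \eqref{eq.ML} that belong to $Y$ form a separate problem. As a function of their error $\Delta$, its smooth part has gradient $\hat\cH\Delta-N$. Here $\hat\cH\Delta=P^{-1}\Delta\hat\Gamma$, and $N$ is $P^{-1}$ times the corresponding rows of $V$. Let $\cH\Delta=P^{-1}\Delta\Gamma$. If $\Delta$ is supported in the columns of $\xi$, then so is $\cH\Delta$, and there it equals $P^{-1}\Delta Q^{-1}$. Within these columns, let $T$ be the set of pairs of coordinates in a common group. For this purpose $*$ is counted as part of the root. Let $\Pi$ be the restriction to $T$.

\emph{Step 2: the population solution.} For a group $G$ of level $k<K$, let $(u_G,v_G,v_G')$ be $b^{-k/2}$ times the sum of $(u_\nu,v_\nu,v_\nu')$ over its cells. Then $u_G$ equals $m_k^{-1/2}$ on $G$, and $v_G,v_G'$ have entries $\pm m_{k+1}^{-1/2}$ on the parent of $G$. Summing over the groups of level $k$,
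\[
m_k\sum_Gu_Gu_G^\top=\mathsf J_k,\qquad m_k\sum_Gv_Gv_G'^\top=\frac\kappa2\,\mathsf F_{k+1}.
\]
Omitting the index $G$, we have $P^{-1}u=(u-\eta v)/(1-\eta^2)$ and $P^{-1}v=(v-\eta u)/(1-\eta^2)$, and likewise for $Q$ and $v'$. Hence
\begin{align*}
(1-\eta^2)^2\,\cH(uu^\top)&=uu^\top+\eta^2vv'^\top-\eta(uv'^\top+vu^\top),\\
(1-\eta^2)^2\,\cH(vv'^\top)&=vv'^\top+\eta^2uu^\top-\eta(uv'^\top+vu^\top).
\end{align*}
The matrices $uu^\top$ and $vv'^\top$ are supported on $T$. The matrices $uv'^\top$ and $vu^\top$ are supported outside $T$, and their supports, over all $G$, are pairwise disjoint.

Consider the first process. With $\zeta_0=1$ and $\zeta_k=1/2$ for $k\ge1$, put $x_K=1/2$ and, for $k<K$,
\[
x_k=\frac{1-\eta^2}{1+\eta^2}\Big(\zeta_k-\frac{\eta^2}\kappa\Big),\qquad y_k=\frac{1-\eta^2}{1+\eta^2}\Big(\eta^2\zeta_k-\frac1\kappa\Big).
\]
These numbers lie in $(0,1]$, and $\kappa y_k/2\ge2$. Define
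\[
Z=\mathsf J_0+\frac12\sum_{k=1}^K(\mathsf F_k+\mathsf J_k),\qquad D=-\sum_{k=0}^Kx_k\mathsf J_k+\sum_{k=0}^{K-1}\frac{\kappa y_k}2\,\mathsf F_{k+1}.
\]
On level $k\ge1$ we have $Z=\sign(\mathsf F_k)$. The formulas for $\cH$ give $\Pi\cH D=-Z$. Outside $T$, the entries of $\cH D$ are at most $(1-\eta^2)^{-2}\eta\max_k|x_k-y_k|\,b^{-1/2}\le1/2$ in modulus. In summary,
\begin{equation}\label{eq.wit}
\begin{gathered}
\Pi\cH D=-Z,\qquad\|(I-\Pi)\cH D\|_{\max}\le1/2,\\
|D_{ij}|\le1\ \text{ on level }0,\qquad Z_{ij}D_{ij}\ge1\ \text{ on the rest of }T.
\end{gathered}
\end{equation}

For the second process, put $Z=-1$ at the new positions of $T$. The matrices formed from $\bar u$ and $e_*$ span a four-dimensional space that is supported on $T$ and invariant under $\cH$. In $D$, replace the term $-\mathsf J_K/2$ by the element of this space whose coordinates with respect to $(\bar u,e_*)$ are
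\[
-\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}\begin{pmatrix}m/2&-\sqrt m\\-\sqrt m&-1\end{pmatrix}\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}.
\]
The middle factor is the component of $Z$ in this space, so $\Pi\cH D=-Z$ still holds. The entries of the new term within the root, between the root and $*$, and at $(*,*)$ are, respectively,
\[
-\Big(\frac12-\frac{2\eta}{\sqrt m}-\frac{\eta^2}m\Big),\qquad-\Big(\frac{\eta\sqrt m}2-1-\eta^2-\frac\eta{\sqrt m}\Big),\qquad-\Big(\frac{\eta^2m}2-2\eta\sqrt m-1\Big).
\]
Since $\eta\sqrt m\ge\eta\kappa\ge48$, \eqref{eq.wit} remains true and $D_{**}\le-\eta^2m/4$.

\emph{Step 3: the sample solution.} Let $\Psi$ be the orthogonal matrix made of the Haar basis of each cell below level $K$, the Haar basis of the whole root (ordered cell by cell), and $e_*$ if present. Then $\|\Psi\|_\infty\le3$. Let $\tilde\Psi=\diag(\Psi,I)$, where $\Psi$ acts on the coordinates of $\xi$. Use the norm $|E|=\|\Psi^\top E\tilde\Psi\|_{\max}$, which satisfies $\|E\|_{\max}\le9|E|$.

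In this basis $P$ and $Q$ are block diagonal with blocks of size at most $r^2$. Indeed, for given $(x,y)$, one block consists of the $h$ vectors $u_{(x,(i,y))}$ and the non-constant Haar vectors of the $b$ cells $((x,j),y)$. For the second process there is also the block $\{\bar u,e_*\}$. All other basis vectors are fixed by $P$ and $Q$. Hence $E\mapsto P^{-1}EQ^{-1}$ is block diagonal, with symmetric blocks of size at most $r^4$ and eigenvalues in $[1/2,2]$. Since $\Psi$ respects the groups, $\Pi$ is still the restriction to $T$ in the new coordinates, and $\Pi\cH$ consists of principal submatrices of these blocks. We may thus take $L=2r^2$ in Lemma~\ref{lem.pert}.

Work on the event of Lemma~\ref{lem.conc} for the original and the new basis vectors. Since $\|\Psi^\top P^{-1}\Psi\|_\infty\le2r$,
\[
|N|\le4rt_n,\qquad|(\hat\cH-\cH)E|\le2rt_n\|\Psi^\top E\tilde\Psi\|_\infty .
\]
For $E$ supported on $T$, the last norm is at most $(m+1)|E|$. For $E=D$ it is at most $Cm$, for the following reason. The matrices $\mathsf J_k$ with $k<K$, and all $\mathsf F_k$, involve only basis vectors supported in a single cell, so their new coordinates are bounded by a constant. The remaining term has at most four non-zero coordinates, each at most $m$ in modulus.

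For small $c_1$ and $\lambda\ge C\delta_n$, Lemma~\ref{lem.pert} therefore applies with $\epsilon=1/(288L^2)$. It gives a matrix $\Delta$ supported on $T$ with $\|\Delta-\lambda D\|_{\max}\le\lambda/4$. The gradient at $\Delta$ equals $-\lambda Z$ on $T$ and is at most $3\lambda/4$ in modulus elsewhere. If $\lambda\le\beta/2$, then $\sign(\beta\mathsf J_0+\Delta)=Z$ by \eqref{eq.wit}. So $\Delta$ is the error of the unique solution in these rows.

\emph{Step 4: the error.} The row of $\tilde Y$ is fitted by an ordinary Lasso, and the corresponding row of $\hat\Gamma_1$ has entries of modulus at most $\tilde\beta+2t_n<\beta/2$. If $\lambda>\beta/2$, this row is estimated by zero. The error in one entry is then $\tilde\beta\ge c\psi$, with or without thresholding.

Now let $\lambda\le\beta/2$. For the first process, $D\bar u=-(m/2)\bar u$. All entries of $\Delta\bar u$ on the root thus have modulus at least $\lambda\sqrt m/4$. Hence $\|\Delta\|_l\ge\lambda m/4$ for every $l$, and (a) follows from \eqref{eq.m}.

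For the second process, $|\Delta_{**}|\ge\eta^2m\lambda/8\ge4\tilde\beta$, and the true entry is zero. If $\mu\le2\tilde\beta$, the error in this entry after thresholding is at least $2\tilde\beta$. By \eqref{eq.basic}, the estimated row of $\tilde Y$ has $\ell_1$-norm at most $2\tilde\beta$. If $\mu>2\tilde\beta$, it is therefore set to zero, and the error is $\tilde\beta$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.all}]
In the proofs of Theorems~\ref{thm.low} and~\ref{thm.ML}, the remaining series enter only through their independence of the construction and through Lemma~\ref{lem.conc}. We may therefore choose them differently. Take $\eta=1/4$, and let $\omega\in(0,1]$ be a small constant fixed below. We use at most $d/2$ series for the constructions. The others are independent white noises and include two disjoint sets $\mathcal I,\mathcal J$ of $\lfloor d/4\rfloor$ series each. They have variance one, except that those in $\mathcal I$ have variance $\omega_0^2$. Here $\omega_0=1$ for the row-wise estimators and $\omega_0=\omega$ for \eqref{eq.ML}.

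\emph{Large $\lambda$.} For \eqref{eq.ML}, use the first process of Theorem~\ref{thm.ML} with $\gamma=(1-1/\theta)/2$. Then $\psi$ is bounded away from zero, which settles all $\lambda\ge C\delta_n$.

For the row-wise estimators, use the process of Theorem~\ref{thm.low} on at most $d/4$ series. Take $\alpha=0$, $s=\lceil\exp(C\sqrt{\log n})\rceil$, $\beta=\eta/s$ and response noise level $\omega$. For $C\omega\delta_n\le\lambda\le\beta/2$ the error is at least $\sqrt M\lambda$, which tends to infinity. Add an independent block of $s$ standard white noises and $s$ responses with standard noise, in which all $s^2$ coefficients equal $\beta/4$. The rows of $\hat\Gamma_1$ for these responses have entries of modulus at most $\beta/4+2t_n<\beta/2$. For $\lambda>\beta/2$ they are therefore estimated by zero, and the error is at least $s\beta/4=1/16$.

\emph{Small $\lambda$.} In the remaining range the estimator fits noise; compare the noise barrier of \citet{Be18}. Let $\mathcal X=(X_0,\dots,X_{n-1})^\top$, with columns $\mathcal X_j$. For $i\in\mathcal I$, let $g=(X_{t,i}/\omega_0)_{t=1}^n$ and $\hat g=\mathcal X\hat A^\top e_i/\omega_0$. Put $\tau=\sqrt{(1-1/\theta)\log d}$. For each of the three estimators, the optimality or feasibility conditions give
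\begin{equation}\label{eq.small}
\max_{j\in\mathcal J}|\mathcal X_j^\top(g-\hat g)|\le C\omega n\delta_n\le\tau\sqrt n/4 .
\end{equation}
The constant $C$ does not depend on $\omega$, and we choose $\omega$ so that the last inequality holds.

Condition on $g$. For $j\in\mathcal J$, write $\mathcal X_j=\phi_jg/\|g\|_2+\mathcal X_j^\perp$ with $\mathcal X_j^\perp$ orthogonal to $g$. The $\phi_j$ are i.i.d.\ standard normal and independent of the $\mathcal X_j^\perp$. The expected number of $j$ with $\phi_j\ge\tau$ is $n^{(\theta+1)/2-o(1)}$. Let $w$ be the average of $\mathcal X_j$ over the first $n$ such $j$, and let $\bar\phi\ge\tau$ be the average of their $\phi_j$.

By binomial and $\chi^2$ tail bounds, the following holds with probability at least $1-Ce^{-cn}$: there are $n$ such indices, the component of $w$ orthogonal to $g$ has norm at most $2$, and $\|g\|_2\ge\sqrt n/2$. For large $n$ we then have $\|w\|_2\le2\bar\phi$, and \eqref{eq.small} gives
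\[
2\bar\phi\,\|\hat g\|_2\ge w^\top\hat g\ge\bar\phi\,\|g\|_2-\tau\sqrt n/4\ge\bar\phi\sqrt n/4 .
\]
The event does not depend on $\lambda$. With probability tending to one, $\|\hat g\|_2\ge\sqrt n/8$ thus holds for all $i\in\mathcal I$ and all $\lambda$ in the remaining range. These rows of $A$ vanish, and $\|\mathcal X\|_F^2=n\operatorname{tr}\hat\Gamma\le4nd$ on the event of Lemma~\ref{lem.conc}. Therefore
\[
\|\hat A-A\|_2^2\ge\frac{\|\mathcal X(\hat A-A)^\top\|_F^2}{\|\mathcal X\|_F^2}\ge\frac{\omega_0^2\,|\mathcal I|}{256\,d},
\]
which is bounded away from zero.
\end{proof}

\end{document}
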